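# Sharp Limits on Target-Aware Design of Temporal Observation Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much can be gained by tailoring an observation protocol to a nonlinear aggregate $\sum_j\omega_jg(Z_j)$ of a Gaussian trajectory rather than to its time average. Suppose that no two times are negatively correlated. For noiseless measurements, and for noise variances of at least one, the worst-case relative efficiency of a protocol optimised for the average is exactly $\varrho_g=\operatorname{Corr}\{g(U),U\}^2$, where $U$ is standard normal. At the remaining noise levels it lies between $3\varrho_g/4$ and $\varrho_g$. For time spent above the median it equals $2/\pi$, except possibly at noise variances in $(0,1/8)$, where it exceeds $0.6$. The proof rests on a sharp spectral inequality: some $d$ noiseless measurements explain at least as much variance of the average as the sum of the $d$ largest squared eigenvalues of the weighted covariance. An approximation guarantee for target-aware forward selection follows. With negative correlations the guarantee fails, and design for occupation time is at least as hard to approximate as Densest $k$-Subgraph.

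## 1. Introduction

An observation protocol is often fixed before its prediction targets are. A monitoring schedule chosen to estimate an average level may later be used to predict time above a threshold or accumulated excess. Each of these aggregates has its own optimal protocol. We ask how much predictive value can be lost by designing once, for the average.

Zhang (2026a) formulates target-aware design for such aggregates and compares it with four simpler criteria. One of them keeps the temporal weights and measurement noise but replaces the target transformation by the identity. Over 25 simulated instances, this comparator has mean relative efficiency $0.982$ and minimum $0.767$. The experiments leave open whether its efficiency has any positive lower bound. The proposed forward search is also assessed only by enumeration, because the objective is not submodular.

Neighbouring results do not settle the question. Kernel quadrature bounds the error of a linear integral (Bach, 2017; Belhadji et al., 2019), and approximate submodularity controls greedy selection for linear prediction (Das and Kempe, 2018). A protocol can nevertheless be informative about a nonlinear aggregate while being almost useless for the average. Any guarantee must therefore compare different protocols.

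We determine the worst case for non-negatively correlated trajectories, a class containing every covariance in that design experiment. No stationarity, smoothness or Markov property is assumed. The answer is the share of the variance of $g(U)$ carried by its linear component. It is exact without noise and at high noise, and correct within a factor $4/3$ in between.

The main step compares two optimisation problems through one spectrum. Squared covariance eigenvalues bound from above what any protocol can explain at each nonlinear Hermite order. We show that they also bound from below what the best point protocol explains about the average. The lower bound uses determinantal sampling with a new choice of prediction weights. For one measurement it reduces to the row-sum bound on the Perron root.

Section 2 sets out the model, and Section 3 states the efficiency results. Section 4 develops the spectral bounds. Section 5 treats search, other comparators and negative correlations. Section 6 discusses earlier work, and Sections 7 and 8 conclude. The appendices contain the remaining proofs.

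## 2. Problem Formulation and Relative Efficiency

### 2.1 Targets and Protocols

We use the discrete Gaussian model of Zhang (2026a). The trajectory is $Z\sim\mathcal N(0,K)$ on $p$ times, where $K$ is a possibly singular correlation matrix. The notation $K\ge0$ means that every entry is non-negative. For non-negative weights $\omega_j$ summing to one, the target is

$$
\Theta_g=\sum_{j=1}^p\omega_j\,g(Z_j).
$$

Here $g$ is nonconstant and square integrable under the standard normal law. The *mean target* has $g(z)=z$, and the *occupation target* has $g_c(z)=\mathbf 1\{z>c\}$.

An *action* is a vector $\ell$ with $\ell^\top K\ell\le1$. It returns $\ell^\top Z$ plus independent $\mathcal N(0,\nu^2)$ noise. Point measurements and window averages are actions. The *catalogue* is a finite set of actions that includes the point measurement at every time of positive weight.

A *protocol* $S$ is a list of at most $d$ catalogue actions, where $d\ge1$. An action may be repeated with fresh noise, and each repetition counts towards $d$. An *instance* consists of $K$, $\omega$, the catalogue and $d$. All examples below use the catalogue of all point measurements.

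### 2.2 Hermite Decomposition of Protocol Value

Write $g-\mathbb Eg=\sum_{k\ge1}(a_k/k!)H_k$ for the Hermite expansion, and put

$$
\gamma_k=\frac{a_k^2}{k!},\qquad C_g(r)=\sum_{k\ge1}\gamma_kr^k,\qquad
\varrho_g=\frac{\gamma_1}{C_g(1)}=\operatorname{Corr}\{g(U),U\}^2 .
$$

Let $A_S$ have the actions of $S$ as rows, and let $Y_S$ be the resulting measurements. Two independent posterior draws of $Z$ have cross-covariance

$$
Q_S=KA_S^\top(A_SKA_S^\top+\nu^2I)^+A_SK .
$$

Mehler's formula then gives the explained variance (Zhang, 2026b, Proposition 1):

$$
F_g(S):=\operatorname{Var}\{\mathbb E(\Theta_g\mid Y_S)\}=\sum_{k\ge1}\gamma_kF_k(S),
\qquad F_k(S)=\sum_{j,l}\omega_j\omega_l\,(Q_S)_{jl}^{\,k}.\tag{1}
$$

Each $F_k$ is itself the explained variance for the transformation $H_k/\sqrt{k!}$. It is therefore non-negative and does not decrease when measurements are added.

Since $\operatorname{Cov}(Z,\Theta_g)=a_1K\omega$, the Bayes and best-linear protocol values are

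$$
\mathcal I_g(S)=\frac{F_g(S)}{\operatorname{Var}\Theta_g},\qquad
\mathcal I_{\rm L}(S)=\frac{\gamma_1F_1(S)}{\operatorname{Var}\Theta_g}.\tag{2}
$$

A star denotes the maximum over protocols. When $K\ge0$, both $F_1^*$ and $F_g^*$ are positive.

### 2.3 Mean-Optimal Protocols

**Definition 1 (Worst-case efficiency).** The *efficiency* of $S$ for $g$ is $F_g(S)/F_g^*$. A protocol is *mean-optimal* if it maximises $F_1$. We write $E_g(\nu)$ for the infimum of the efficiencies of mean-optimal protocols over all instances with $K\ge0$.

One might try to bound $E_g(\nu)$ by comparing the two values in (2) protocol by protocol. No such comparison holds.

**Example 2 (A protocol with only nonlinear value).** Let $Z_1,Z_2,\xi$ be independent standard normals. Let $Z_3$ and $Z_4$ be the standardised versions of $\xi+\epsilon Z_1$ and $\xi+2\epsilon Z_2$, so that $K\ge0$ for $\epsilon>0$. Take $\omega=(2/3,1/3,0,0)$, $\nu=0$ and $S=\{3,4\}$.

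As $\epsilon\downarrow0$, the measured span converges to that of $\xi$ and $Z_1-2Z_2$. Hence

$$
F_k(S)\longrightarrow\frac{\{2+(-2)^k\}^2}{9\cdot5^k},
$$

which vanishes only for $k=1$. Thus $\mathcal I_{\rm L}(S)/\mathcal I_g(S)\to0$ for every non-affine $g$.

## 3. Worst-Case Efficiency

### 3.1 Comparison of Hermite Orders

The comparison that fails for a fixed protocol holds after optimisation. Define

$$
\kappa(\nu)=
\begin{cases}
1,&\nu=0\ \text{ or }\ \nu^2\ge1,\\[3pt]
\min\Big\{1+\nu^2,\ \dfrac{(1+\nu^2)^2}{4\nu^2}\Big\},&0<\nu^2<1 .
\end{cases}
$$

Its largest value is $4/3$, attained at $\nu^2=1/3$.

**Theorem 3 (The optimal linear term bounds every order).** If $K\ge0$, then

$$
F_k^*\le\kappa(\nu)\,F_1^*\qquad\text{for every }k\ge2 .\tag{3}
$$

The proof is given in Section 4.

### 3.2 The Sharp Constant

**Theorem 4 (Efficiency of mean-optimal protocols).** Put

$$
e_g(\nu)=\frac{\varrho_g}{\varrho_g+\kappa(\nu)(1-\varrho_g)} .
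$$

If $K\ge0$, every protocol satisfies

$$
\mathcal I_g(S)\ \ge\ \mathcal I_{\rm L}(S)\ \ge\ e_g(\nu)\,\frac{F_1(S)}{F_1^*}\,\mathcal I_g^* .\tag{4}
$$

For every $g$ and $\nu$,

$$
\tfrac34\varrho_g\le e_g(\nu)\le E_g(\nu)\le\varrho_g .
$$

In particular, $E_g(\nu)=\varrho_g$ when $\nu=0$ or $\nu^2\ge1$.

*Proof.* By (1) and (3), $F_g^*\le[\gamma_1+\kappa(\nu)\{C_g(1)-\gamma_1\}]F_1^*$. Together with (2), this gives (4) and the lower bounds. Appendix A.1 constructs instances, with uniform weights and a unique mean-optimal protocol, that give the upper bound. ∎

One protocol thus satisfies the guarantee for all $g$ simultaneously, and a linear predictor suffices to achieve it. Choosing both the protocol and a nonlinear predictor for the target gains at most the factor $1/e_g(\nu)$.

Occupation time places enough variance at high Hermite orders to enlarge the exact range.

**Corollary 5 (Time above the median).** If $\nu=0$ or $\nu^2\ge1/8$, then $E_{g_0}(\nu)=2/\pi$. For every $\nu$, we have $0.6<E_{g_0}(\nu)\le2/\pi$.

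The proof is in Appendix A.2. Table 1 lists further constants.

| Aggregate | $g(z)$ | $\varrho_g$ |
|---|---|---|
| Average percentile | $\Phi(z)$ | $3/\pi\approx0.955$ |
| Excess above the median | $\max(z,0)$ | $\pi/(2\pi-2)\approx0.733$ |
| Time above the median | $\mathbf 1\{z>0\}$ | $2/\pi\approx0.637$ |
| Lognormal average | $e^z$ | $1/(e-1)\approx0.582$ |
| Time above $1.5$ | $\mathbf 1\{z>1.5\}$ | $\approx0.269$ |
| Two-sided occupation | $\mathbf 1\{z^2>c^2\}$, $c>0$ | $0$ |

*Table 1: Exact worst-case efficiency of mean-optimal protocols for $\nu=0$ or $\nu^2\ge1$.*

## 4. Spectral Bounds

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K\operatorname{Diag}(\omega)$, padded with zeros. Factorising $K$ and rotating gives unit vectors $x_j\in\mathbb R^p$ with

$$
K_{jl}=x_j^\top x_l,\qquad \sum_j\omega_jx_jx_j^\top=\Lambda:=\operatorname{Diag}(\lambda_1,\dots,\lambda_p).\tag{5}
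$$

For $\lambda_i>0$, the functions $\psi_i(j)=x_{ji}/\sqrt{\lambda_i}$ are orthonormal in $L^2(\omega)$ and satisfy $\sum_l\omega_lK_{jl}\psi_i(l)=\lambda_i\psi_i(j)$. The three bounds below are proved in Appendix B.

### 4.1 Upper Bound for the Nonlinear Orders

**Proposition 6 (Spectral ceiling).** For every correlation matrix $K$ and every protocol $S$, there are $r_1,\dots,r_d\in[0,1]$ such that

$$
F_k(S)\le\sum_{i\le d}\lambda_i^2r_i^k\qquad\text{for all }k\ge2 .
$$

If $\nu>0$, one may take $r_i=n_i/(n_i+\nu^2)$ with $n_i\ge0$ and $\sum_in_i\le d$.

### 4.2 Lower Bounds for the Mean

**Theorem 7 (Point measurements reach the squared spectrum).** If $K\ge0$, some protocol $S$ measuring at most $d$ distinct times of positive weight satisfies

$$
F_1(S)\ge\frac1{1+\nu^2}\sum_{i\le d}\lambda_i^2 .
$$

In particular, with $m=K\omega$,

$$
\max_{|S|\le d}\ m_S^\top K_{SS}^{+}m_S\ \ge\ \lambda_1^2+\dots+\lambda_d^2 .\tag{6}
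$$

*Proof idea.* Draw nodes $s_a$ from the determinantal distribution of the leading eigenfunctions. Let $L_a$ be the Lagrange function of node $s_a$ in their span. Give the measurement at that node a weight proportional to

$$
\sum_j\omega_j\,K_{s_aj}\,L_a(j).\tag{7}
$$

The expected performance of this predictor can be computed exactly. Positive semidefiniteness of $K$ controls the terms that mix different eigenvalues. Non-negativity of its entries then allows a two-vector inequality to be summed over pairs of times. ∎

Inequality (6) is sharp for every spectrum and every $d$. Equality holds when the trajectory consists of independent blocks of identical variables with total weights $\lambda_i$. For $d=1$, it says that the Perron root of $K\operatorname{Diag}(\omega)$ is at most its largest row sum.

At high noise the budget should be concentrated on fewer eigenfunctions. Independent sampling allows any such allocation.

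**Proposition 8 (Allocation bound).** If $K\ge0$, then for all real $n_i\ge0$ with $\sum_in_i\le d$,

$$
F_1^*\ge\sum_i\lambda_i^2\,\frac{n_i}{n_i+1+\nu^2}.
$$

### 4.3 Proof of Theorem 3

Proposition 6 and Theorem 7 give $F_k(S)\le(1+\nu^2)F_1^*$. This settles $\nu=0$.

For $\nu>0$, apply Proposition 8 to the allocation supplied by Proposition 6. In terms of the $r_i$, it reads

$$
F_1^*\ge\sum_{i\le d}\lambda_i^2h_\nu(r_i),\qquad h_\nu(r)=\frac{\nu^2r}{1+\nu^2-r}.\tag{8}
$$

For $k\ge2$ and $0<r\le1$, we have $r^k/h_\nu(r)\le r(1+\nu^2-r)/\nu^2$. The maximum of the right side is $(1+\nu^2)^2/(4\nu^2)$ if $\nu^2\le1$, and is $1$ if $\nu^2\ge1$. The better of the two bounds is (3). ∎

## 5. Search, Comparators and Negative Correlations

Proofs for this section are in Appendix C.

### 5.1 Forward Selection

Forward selection starts from the empty protocol and, $d$ times, adds an action of largest marginal gain.

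**Corollary 9 (Guarantee for forward selection).** Let $K\ge0$, $\nu>0$ and $\theta=\nu^2/(1+\nu^2)$. Forward selection applied to either $F_g$ or $F_1$ has efficiency at least $(1-e^{-\theta})\,e_g(\nu)$ for $g$.

Improving swaps preserve this bound. It therefore covers the search procedure of Zhang (2026a) on the protocol families of Section 2.

### 5.2 The Other Comparators

Zhang (2026a) considers three further criteria. Mutual information maximises $\log\det(I+\nu^{-2}A_SKA_S^\top)$. Integrated posterior variance is minimised by maximising $\sum_j\omega_j(Q_S)_{jj}$. Noiseless kernel quadrature maximises $F_1$ computed as if $\nu=0$.

**Proposition 10 (No guarantee for the other criteria).** Let $\nu>0$ and $\varrho_g>0$. Each of these three criteria has worst-case efficiency zero for $g$ over instances with $K\ge0$.

### 5.3 Negative Correlations

The noiseless case of (3), required for all weights and budgets, characterises $K\ge0$. Indeed, if $K_{12}=\rho<0$, put weight $1/2$ on each of these two times and take $d=2$. Then $F_1^*=(1+\rho)/2<(1+\rho^2)/2=F_2^*$. The loss can also be total.

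**Example 11 (Cancellation in the mean).** Let $Z_1,Z_2,Z_3$ have pairwise correlation $-1/2$ and weights $(1-\epsilon)/3$. Let $Z_4$ be independent of them, with weight $\epsilon$, and take $d=1$. The mean target equals $\epsilon Z_4$, so the mean-optimal protocol has $F_g=O(\epsilon^2)$. However,

$$
F_k(\{1\})=\frac{(1-\epsilon)^2\{1+2(-1/2)^k\}^2}{9(1+\nu^2)^k},
$$

which has a positive limit for every $k\ge2$. The efficiency therefore tends to zero for every non-affine $g$.

With negative correlations, even a search that knows the target faces a computational obstruction. Densest $k$-Subgraph asks for $k$ vertices of a graph spanning the most edges.

**Theorem 12 (Hardness with negative correlations).** Fix $\nu\ge0$ and $\eta>0$, and use uniform weights and point measurements. Suppose that a polynomial-time algorithm returns a protocol of efficiency at least $\eta$ for $g_0$, given any rational positive-definite correlation matrix and any $d\le p$. Then Densest $k$-Subgraph has a polynomial-time constant-factor approximation.

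Manurangsi (2026, Theorem 1) excludes such an approximation unless 3SAT on $n$ variables can be solved in time $O(2^{n^{1-\delta}})$ for some $\delta>0$.

## 6. Related Work

### 6.1 Design for Nonlinear Aggregates

The model, the design objective and the four comparators come from Zhang (2026a), and identity (1) comes from Zhang (2026b). Excursion volumes of Gaussian processes have an earlier design literature. It includes kriging estimators (Vazquez and Piera Martinez, 2006), computable uncertainty-reduction criteria (Chevalier et al., 2014) and consistency of sequential designs (Bect et al., 2019). Altmeyer (2021) gives approximation rates for occupation functionals. Theorem 4 instead compares the optima for different targets at the same finite budget. We know of no earlier bound on this ratio that is uniform over covariances.

### 6.2 Kernel Quadrature

The node distribution in Theorem 7 is a projection determinantal process (Macchi, 1975). Ermakov and Zolotukhin (1960) used such nodes with the interpolatory weights $\sum_j\omega_jL_a(j)$. Belhadji et al. (2019) used the leading kernel eigenfunctions, as we do, and Belhadji (2021) analysed the interpolatory weights in that setting. The new ingredients here are the correlation factor in (7) and the resulting inequality (6). The determinant integrals are evaluated as in the classical Slater–Condon rules. Sampling from mixtures of squared eigenfunctions, used in Proposition 8, follows Bach (2017).

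These analyses, and those of Hayakawa et al. (2022) and Epperly and Moreno (2023), control residual error through the tail of the spectrum. They are most informative when nearly all variance can be explained. For $n>d$ equal independent blocks, the variance of the mean is $1/n=\lambda_{d+1}$. An error bound of size $\lambda_{d+1}$ then certifies no explained variance, whereas (6) gives the exact optimum $d/n^2$.

### 6.3 Approximation Guarantees

The greedy recursion in Corollary 9 is the submodularity-ratio argument of Das and Kempe (2018). Theorem 3 is what allows it to be compared with a nonlinear optimum. The constant $2/\pi$ also appears in Nesterov's (1998) rounding theorem, which discards the higher terms of the arcsine series. That step corresponds to the easy inequality $F_g\ge\gamma_1F_1$. Here the discarded terms must also be bounded from above, by the linear term of another protocol.

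## 7. Discussion

The results show where target-aware design can matter. With non-negative correlations and interchangeable measurements, large gains require a transformation with little linear content, such as a rare exceedance or a two-sided occupation time. For the first four aggregates in Table 1, a single mean-optimal protocol retains more than half of the attainable value at every noise level.

Inequality (4) also applies to protocols selected from calibration data. Suppose that mean-target values are estimated with uniform error $\varepsilon$, and that the best of them is $\mathcal I_1^*$. The empirical maximiser then has efficiency at least $e_g(\nu)(1-2\varepsilon/\mathcal I_1^*)$ for every $g$. No nonlinear protocol value has to be estimated.

We have not determined $E_g(\nu)$ exactly for $0<\nu^2<1$, or for $0<\nu^2<1/8$ in the case of $g_0$. The theory assumes fixed protocols, equal costs and a common noise variance. It also requires every weighted time to be measurable, so it does not literally cover the restricted catalogues simulated by Zhang (2026a). If repetitions are forbidden, Theorem 7 still gives (3) and (4) with $1+\nu^2$ in place of $\kappa(\nu)$.

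## 8. Conclusion

For non-negatively correlated Gaussian trajectories, the best linear term controls every nonlinear Hermite order. Designing for the mean therefore retains a fixed share of the value of every aggregate with a linear component. The worst-case share is $\operatorname{Corr}\{g(U),U\}^2$, exactly at zero or high noise and within a factor $4/3$ otherwise.

## Appendix A. Proofs for Worst-Case Efficiency

### A.1 Sharpness in Theorem 4

We use uniform weights and work with unnormalised sums, which leaves efficiencies unchanged. For $L\ge2$, let $X_1,\dots,X_L$ be independent standard normals and put $W=L^{-1/2}\sum_iX_i$. The trajectory $(W,X_1,\dots,X_L)$ has $K\ge0$, and its sum is $(1+\sqrt L)W$.

By (1) and the triangle inequality, exact knowledge of $W$ explains at most

$$
\big\{L\,C_g(1/L)^{1/2}+C_g(1)^{1/2}\big\}^2=L\{\gamma_1+o(1)\}\tag{9}
$$

of the variance of $g(W)+\sum_ig(X_i)$, as $L\to\infty$.

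*Positive noise.* Take $d=L^2$. Let $w$ be the unit vector representing $W$ in (5). For a protocol with nodes $s_a$, put $G=\sum_ax_{s_a}x_{s_a}^\top$. Jensen's inequality gives

$$
\operatorname{Var}\{\mathbb E(W\mid Y_S)\}=w^\top G(G+\nu^2I)^{-1}w
\le\frac{w^\top Gw}{w^\top Gw+\nu^2}\le\frac d{d+\nu^2}.
$$

Equality throughout holds exactly when all $d$ measurements are of $W$. This is therefore the unique mean-optimal protocol, and (9) bounds its explained variance. Measuring each $X_i$ exactly $L$ times explains, for large $L$, at least

$$
\Big[\big\{L\,C_g\big(L/(L+\nu^2)\big)\big\}^{1/2}-C_g(1)^{1/2}\Big]^2=L\{C_g(1)+o(1)\}.
$$

*Zero noise.* Take $d=1$ and $L=n^2$. Append $n$ times, all equal to a further independent standard normal $X_0$. The covariances of $W$, $X_0$ and $X_i$ ($i\ge1$) with the sum are $n+1$, $n$ and $1+1/n$. Thus $\{W\}$ is the unique mean-optimal protocol, and (9) applies. Measuring $X_0$ explains $LC_g(1)$.

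In both cases the efficiency is at most $\varrho_g+o(1)$. The values involved are continuous in $K$, so a small perturbation to $(1-\epsilon)K+\epsilon I$ gives positive-definite examples. ∎

### A.2 Proof of Corollary 5

Here $C_{g_0}(r)=\arcsin(r)/(2\pi)$, so $\varrho_{g_0}=2/\pi$. Put

$$
N(r)=\frac{\arcsin r-r}{\pi/2-1}=\sum_{k\ge3}w_kr^k,\qquad W_t=\sum_{k>t}w_k .
$$

We claim that $W_t\ge(8/9)^t$ for all $t\ge0$. For $t\le2$ we have $W_t=1$. Direct calculation gives

$$
W_3>0.708>(8/9)^3,\qquad W_5/W_3>0.81>(8/9)^2 .
$$

For odd $k$, the ratio $w_{k+2}/w_k=k^2/\{(k+1)(k+2)\}$ increases with $k$. Hence so do $W_k/w_k$ and $W_k/W_{k-2}=W_k/(W_k+w_k)$. This proves the claim for odd $t$. For even $t$, use $W_t=W_{t-1}$.

For $0\le r<1$, it follows that

$$
1-N(r)=(1-r)\sum_{t\ge0}W_tr^t\ge\frac{1-r}{1-8r/9}.
$$

Equivalently, $N(r)\le r/(9-8r)$. The right side is $h_\nu(r)$ at $\nu^2=1/8$, and $h_\nu(r)$ is non-decreasing in $\nu^2$. For $\nu^2\ge1/8$, Proposition 6 and (8) therefore give

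$$
\sum_{k\ge2}\gamma_kF_k(S)\le\{C_{g_0}(1)-\gamma_1\}\sum_i\lambda_i^2N(r_i)\le\{C_{g_0}(1)-\gamma_1\}F_1^* .
$$

Thus $F_{g_0}^*\le C_{g_0}(1)F_1^*$, and $E_{g_0}(\nu)\ge2/\pi$.

For $\nu^2<1/8$, we have $\kappa(\nu)\le9/8$, so $e_{g_0}(\nu)\ge\{1+\frac98(\frac\pi2-1)\}^{-1}>0.6$. Theorem 4 supplies the remaining assertions. ∎

## Appendix B. Proofs of the Spectral Bounds

### B.1 Proof of Proposition 6

For the actions $\ell_a$ of $S$, put $u_a=\sum_j\ell_{aj}x_j$ and $G=\sum_au_au_a^\top$. Since $|u_a|\le1$, both the rank and the trace of $G$ are at most $d$. Moreover,

$$
(Q_S)_{jl}=x_j^\top Px_l,\qquad P=G(G+\nu^2I)^+ .
$$

Let $n_i$ and $r_i$ be the decreasing eigenvalues of $G$ and $P$, padded with zeros. They have the stated form, and $r_i=0$ for $i>d$.

The symmetric tensor $\tau=\sum_j\omega_jx_j^{\otimes k}$ satisfies $F_k(S)=\langle\tau,P^{\otimes k}\tau\rangle$. With $i_{k+1}=i_1$, the arithmetic–geometric mean inequality gives

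$$
r_{i_1}\cdots r_{i_k}\le\frac1k\sum_{t=1}^k(r_{i_t}r_{i_{t+1}})^{k/2}.
$$

Expand $\tau$ in an eigenbasis of $P$ and use its symmetry to obtain

$$
F_k(S)\le\big\langle\tau,(P^{k/2}\otimes P^{k/2}\otimes I^{\otimes(k-2)})\tau\big\rangle
=\sum_{j,l}\omega_j\omega_l(x_j^\top P^{k/2}x_l)^2K_{jl}^{k-2}.
$$

Because $|K_{jl}|\le1$, this is at most

$$
\operatorname{tr}\{(P^{k/2}\Lambda)^2\}\le\operatorname{tr}(P^k\Lambda^2)\le\sum_{i\le d}r_i^k\lambda_i^2 .
$$

The first step uses $\operatorname{tr}(B^2)\le\operatorname{tr}(B^\top B)$. The second is von Neumann's trace inequality. ∎

### B.2 Preliminaries for the Lower Bounds

For a function $f$ of two times, write

$$
\langle f\rangle_K=\sum_{j,l}\omega_j\omega_lK_{jl}f(j,l).
$$

If $K\ge0$, this functional preserves pointwise inequalities. Since $K$ is positive semidefinite, $\langle u(j)u(l)\rangle_K\ge0$ for every function $u$. By (5),

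$$
\langle x_{ji}x_{li}\rangle_K=\Big|\sum_j\omega_jx_{ji}x_j\Big|^2=\lambda_i^2 .\tag{10}
$$

Let $m=K\omega$. For a point protocol with nodes $s_a$, the predictor $\beta^\top Y_S$ is no better than the conditional mean. Hence, for every real vector $\beta$,

$$
F_1(S)\ge2\sum_a\beta_am_{s_a}-\sum_{a\ne b}\beta_a\beta_bK_{s_as_b}-(1+\nu^2)\sum_a\beta_a^2 .\tag{11}
$$

**Lemma 13 (Two-vector inequalities).** Let $|x|\le1$ and $|y|\le1$.

(i) We have $|x|^2+|y|^2-|x|^2|y|^2+(x^\top y)^2\ge2x^\top y$.

(ii) Let $b_i\in[0,1]$, $\alpha=\sum_ib_ix_i^2$ and $\alpha'=\sum_ib_iy_i^2$. Then $\alpha+\alpha'-\alpha\alpha'\ge\sum_i(2b_i-b_i^2)x_iy_i$.

*Proof.* The Gram determinant $|x|^2|y|^2-(x^\top y)^2$ is unchanged when $y$ is replaced by $y-x$. It is therefore at most $|x|^2|y-x|^2\le|y-x|^2$, which is (i).

For (ii), we may assume $x_i,y_i\ge0$, since taking absolute values can only increase the right side. Apply (i) to the vectors $(\sqrt{b_i}x_i)$ and $(\sqrt{b_i}y_i)$. Then use

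$$
\Big(\sum_ib_ix_iy_i\Big)^2\le\Big(\sum_ix_iy_i\Big)\Big(\sum_ib_i^2x_iy_i\Big)\le\sum_ib_i^2x_iy_i .\qquad∎
$$

### B.3 Proof of Theorem 7

Let $q=\min\{d,\operatorname{rank}\Lambda\}$, and put

$$
T_{jl}=\sum_{i\le q}x_{ji}x_{li}=\sum_{i\le q}\lambda_i\psi_i(j)\psi_i(l),\qquad \sigma=\sum_{i\le q}\lambda_i^2 .
$$

For a tuple $s=(s_1,\dots,s_q)$ of positive-weight times, define

$$
D(s)=\frac1{\sqrt{q!}}\sum_\pi\operatorname{sgn}(\pi)\prod_b\psi_{\pi(b)}(s_b),\qquad
D_a(s)=\frac1{\sqrt{q!}}\sum_\pi\operatorname{sgn}(\pi)\,\lambda_{\pi(a)}\prod_b\psi_{\pi(b)}(s_b),
$$

where $\pi$ ranges over the permutations of $\{1,\dots,q\}$. The ratio $D_a/D$ is the weight (7).

Write $\int$ for summation over $s$ with weights $\prod_a\omega_{s_a}$. Orthonormality gives $\int D^2=1$, and $D$ vanishes when two nodes coincide. It therefore suffices to show that $\int D^2F_1(s)\ge\sigma/(1+\nu^2)$.

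Let $t=1/(1+\nu^2)$. Where $D\ne0$, take $\beta_a=tD_a/D$ in (11) and multiply by $D^2$:

$$
D^2F_1(s)\ge2t\sum_aDD_am_{s_a}-t^2\sum_{a\ne b}D_aD_bK_{s_as_b}-t^2(1+\nu^2)\sum_aD_a^2 .\tag{12}
$$

This also holds where $D=0$, because the right side is then the negative of a positive semidefinite quadratic form. We integrate each term, expanding its two determinants over permutations $\pi$ and $\pi'$.

*Terms with one distinguished node.* Summing over all nodes except $s_a$ forces $\pi'=\pi$. Consequently,

$$
2\sum_a\int DD_am_{s_a}=2\sum_j\omega_jT_{jj}m_j=\langle T_{jj}+T_{ll}\rangle_K,
\qquad \sum_a\int D_a^2=\sigma .\tag{13}
$$

*Terms with two distinguished nodes.* Fix $a\ne b$, and write $i=\pi(a)$, $i'=\pi(b)$, $j=s_a$ and $l=s_b$. The product $D_aD_b$ carries the factor $\lambda_{\pi(a)}\lambda_{\pi'(b)}$. Summing over the other nodes leaves two possibilities.

- If $\pi'=\pi$, the term is $\lambda_i\lambda_{i'}\psi_i(j)^2\psi_{i'}(l)^2$.
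- If $\pi'$ exchanges the values of $\pi$ at $a$ and $b$, the term is $-\lambda_i^2\psi_i(j)\psi_{i'}(j)\psi_i(l)\psi_{i'}(l)$.

Each ordered pair $i\ne i'$ arises from $(q-2)!$ permutations and from $q(q-1)$ choices of $(a,b)$, which cancels the factor $1/q!$. The two terms cancel when $i=i'$, so these indices may be included. Thus

$$
\sum_{a\ne b}\int D_aD_bK_{s_as_b}=\langle T_{jj}T_{ll}\rangle_K-\sum_{i,i'\le q}\lambda_i^2J_{ii'},
\qquad J_{ii'}=\big\langle\psi_i(j)\psi_{i'}(j)\,\psi_i(l)\psi_{i'}(l)\big\rangle_K .\tag{14}
$$

For $q=1$, both sides are zero.

The numbers $J_{ii'}$ are symmetric in their indices. They are non-negative because $K$ is positive semidefinite. Therefore

$$
\sum_{i,i'}\lambda_i^2J_{ii'}=\sum_{i,i'}\frac{\lambda_i^2+\lambda_{i'}^2}2J_{ii'}
\ge\sum_{i,i'}\lambda_i\lambda_{i'}J_{ii'}=\langle T_{jl}^2\rangle_K .\tag{15}
$$

*Conclusion.* Combining (12)–(15) gives

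$$
\int D^2F_1(s)\ge\big\langle tT_{jj}+tT_{ll}-t^2T_{jj}T_{ll}+t^2T_{jl}^2\big\rangle_K-t\sigma .
$$

Apply Lemma 13(i) to $\sqrt t\,(x_{ji})_{i\le q}$ and $\sqrt t\,(x_{li})_{i\le q}$. The expression in brackets is at least $2tT_{jl}$. Since $K\ge0$, and $\langle T_{jl}\rangle_K=\sigma$ by (10), the right side is at least $2t\sigma-t\sigma=t\sigma$. ∎

### B.4 Proof of Proposition 8

Discard indices with $n_i=0$ or $\lambda_i=0$, and add any unused budget to $n_1$. This does not decrease the asserted bound, so we may assume $\sum_in_i=d$. Put

$$
b_i=\frac{n_i}{n_i+1+\nu^2},\qquad \alpha_j=\sum_ib_ix_{ji}^2 .
$$

Draw $d$ independent pairs $(i,j)$, each with probability $(n_i/d)\,\omega_j\psi_i(j)^2$. For each pair, measure time $j$ and use the weight $b_i\lambda_i/n_i$. The three sums in (11) have expectations

$$
\mathbb E\,2\sum_a\beta_am_{s_a}=\langle\alpha_j+\alpha_l\rangle_K,\qquad
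\mathbb E\sum_{a\ne b}\beta_a\beta_bK_{s_as_b}=\frac{d-1}d\langle\alpha_j\alpha_l\rangle_K,\qquad
\mathbb E\sum_a\beta_a^2=\sum_i\frac{b_i^2\lambda_i^2}{n_i}.
$$

Since $\langle\alpha_j\alpha_l\rangle_K\ge0$, Lemma 13(ii) and (10) yield

$$
\begin{aligned}
F_1^*&\ge\langle\alpha_j+\alpha_l-\alpha_j\alpha_l\rangle_K-(1+\nu^2)\sum_i\frac{b_i^2\lambda_i^2}{n_i}\\
&\ge\sum_i\lambda_i^2\Big(2b_i-b_i^2\,\frac{n_i+1+\nu^2}{n_i}\Big)=\sum_i\lambda_i^2b_i .\qquad∎
\end{aligned}
$$

## Appendix C. Proofs for Search and Comparators

### C.1 Proof of Corollary 9

Let $S$ be the current protocol and $R=K-Q_S$. Let $A_*$ be the matrix of a mean-optimal protocol, and put $z=A_*R\omega$. Adding all its actions, with fresh noise, shows that

$$
F_1^*-F_1(S)\le z^\top(A_*RA_*^\top+\nu^2I)^{-1}z\le|z|^2/\nu^2 .
$$

Adding action $a$ alone increases $F_1$ by $z_a^2/(\ell_a^\top R\ell_a+\nu^2)\ge z_a^2/(1+\nu^2)$. Some action therefore increases $F_1$ by at least $(\theta/d)\{F_1^*-F_1(S)\}$.

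Every $F_k$ is monotone, and $\gamma_1F_1\le F_g$. The same action thus increases $F_g$ by at least $(\theta/d)\{\gamma_1F_1^*-F_g(S)\}$. After $d$ steps, either version of the search satisfies

$$
F_g(S)\ge\{1-(1-\theta/d)^d\}\gamma_1F_1^*\ge(1-e^{-\theta})\gamma_1F_1^* .
$$

Theorem 4 gives $\gamma_1F_1^*\ge e_g(\nu)F_g^*$. ∎

### C.2 Proof of Proposition 10

*Mutual information.* Take $d=2$. Let $Z_1,Z_2$ be independent, and put all weight on a third time having correlation $\epsilon>0$ with each. The criterion selects the only uncorrelated pair, $\{1,2\}$. Its explained variance tends to zero with $\epsilon$, while that of $\{3\}$ stays fixed and positive.

*Integrated posterior variance.* Take $d=1$, uniform weights and two independent blocks. The first has $2n$ identical variables. The second has $n^3$ variables with pairwise correlation $1/n$.

The sum $\sum_lK_{jl}^2$ equals $2n$ in the first block and is less than $n+1$ in the second. The criterion therefore selects the first block, where $p^2F_g\le4n^2C_g(1)$. A measurement in the second block has $p^2F_g\ge\gamma_1n^4/(1+\nu^2)$.

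*Noiseless kernel quadrature.* Take $d=2$ and independent $Z_1,\dots,Z_4$, with weight $1/3$ on each of the first three. Let $Z_5$ be the standardised version of $Z_4+\epsilon(Z_1+Z_2+Z_3)$. Without noise, only $\{4,5\}$ recovers the mean exactly, so it is selected. At the actual noise level its explained variance tends to zero with $\epsilon$, while that of $\{1\}$ stays fixed and positive. ∎

### C.3 Proof of Theorem 12

Take a graph on $\{1,\dots,n\}$ with non-empty edge set $\mathcal E$, and let $2\le k\le n$. Write $e(V)$ for the number of edges spanned by a vertex set $V$, and $e^*\ge1$ for its maximum over sets of size $k$. We may assume that $n$ is large. Put $d=k+1$, $\epsilon=n^{-2}$ and $L=\epsilon^{-8}$.

*Construction.* The trajectory contains independent standard normals $X_0,\dots,X_n$. For every edge $uv$ and each of the four sign vectors $\zeta\in\{\pm1\}^3$ with product one, it also contains $L$ edge times

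$$
\epsilon B+\sqrt{1-3\epsilon^2}\,\xi,\qquad B=\zeta_1X_0+\zeta_2X_u+\zeta_3X_v .
$$

Each edge time has its own independent standard normal $\xi$. The correlation matrix is rational, positive definite and of polynomial size.

*The target is nearly cubic.* The even Hermite coefficients of $g_0-\frac12$ vanish, and $a_3\ne0$. At an edge time $j$,

$$
\mathbb E\{g_0(Z_j)\mid X\}-\tfrac12=a_1\epsilon B+\frac{a_3}6\epsilon^3(B^3-9B)+O_{L^2}(\epsilon^5).
$$

Over the four sign vectors, $\sum B=0$ and $\sum B^3=24X_0X_uX_v$. The residuals $g_0(Z_j)-\mathbb E\{g_0(Z_j)\mid X\}$ are orthogonal, so their sum has norm $O(n\sqrt L)$.

Let $\Theta'=(4a_3L\epsilon^3)^{-1}\sum_j\{g_0(Z_j)-\frac12\}$, an affine function of the target. With $M=X_0\sum_{uv\in\mathcal E}X_uX_v$, we obtain

$$
\|\Theta'-M\|_2=O(n\epsilon^5+n^2\epsilon^2+n\epsilon)=O(1/n).\tag{16}
$$

The three errors come from the vertex times, the higher Hermite orders and the residuals, respectively.

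*A good protocol exists.* Measuring $X_0$ and an optimal set of $k$ vertices explains $e^*/(1+\nu^2)^3$ of the variance of $M$.

*Every good protocol gives a dense subgraph.* Let $V\subseteq\{1,\dots,n\}$ be the vertices measured by a protocol $S$. Reveal exactly $X_0$, the $X_v$ with $v\in V$, and every edge time measured by $S$. This can only increase explained variance.

Let $P$ be the covariance of the resulting posterior mean of $X$, and let $P_V$ be the coordinate projection onto $\{0\}\cup V$. The edge times add precision of trace at most $\delta=3d\epsilon^2/(1-3\epsilon^2)=O(n^{-3})$ on the remaining coordinates. Hence $\|P-P_V\|_{\rm op}\le\delta$.

Write $M=\langle\tau,X^{\otimes3}\rangle$, where $\tau$ is symmetric and vanishes whenever two indices coincide. Then $6|\tau|^2=|\mathcal E|$. Wick's formula for two posterior draws gives

$$
\operatorname{Var}\{\mathbb E(M\mid Y_S)\}\le6\langle\tau,P^{\otimes3}\tau\rangle\le e(V)+3\delta|\mathcal E|=e(V)+O(1/n).
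$$

Conditional expectation contracts the error in (16). A protocol of efficiency at least $\eta$ therefore has

$$
e(V)\ge\frac{\eta\,e^*}{2(1+\nu^2)^3}
$$

for large $n$. If $|V|=k+1$, deleting a vertex of least induced degree retains at least a third of these edges. If $|V|<k$, add arbitrary vertices. This gives the required approximation. ∎
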